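# A Margin Is Enough: Sparse Neighbor Graphs for Active Search of Rare Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor methods for finding rare concepts, such as SEALS, fix one graph on the unlabeled data and rely on future concepts being well connected in it. We prove that, for a suitably built graph, this property follows from linear separability with a margin. Given $\gamma\in(0,1]$ and any $n$ unit vectors in any dimension, one can build, without labels, a graph of maximum degree $O_\gamma(n^{1-c\gamma^4})$ in which *every* concept with margin $\gamma$ has at most $32/\gamma^2$ connected components. Here $c>0$ is an absolute constant.

For such concepts of prevalence at most $p$, it suffices to use the $k$ nearest neighbors of re-centered embeddings, with $k=O(\gamma^{-4}p^{c\gamma^4}n)$. Then $O(1/(\gamma^2\epsilon))$ random positive seeds and their neighbors include a $1-\epsilon$ fraction of the positives in expectation. For each fixed margin-$\gamma$ concept of prevalence $p$, a second, randomized graph gives expected recall $1-\epsilon$ from one random seed with expected degree $O(1/\epsilon^2)$, once $n\ge(2/(\epsilon p))^{O(1/\gamma^2)}$.

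The bound on components is optimal up to a constant. It fails for the ordinary nearest neighbor graph, and without a margin it fails for every graph of sublinear degree.

## 1 Introduction

A search for a rare concept usually starts with a few positive examples and an unlabeled pool that is too large to scan. Coleman et al. [1] proposed SEALS for this setting. It builds a similarity index once and then considers for labeling only the nearest neighbors of labeled examples. On pools of up to ten billion images, this restriction cost little accuracy or recall.

Their explanation was empirical. Unseen concepts tended to form large components with short paths in the neighbor graph, and performance was worse for fragmented concepts. Their theorem does not address this structure, because it replaces the pool by a convex set in which all nearby points are adjacent. A linear concept is then connected automatically.

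On a finite pool the matter is less clear. The graph is chosen before the concept is known, and it records only pairwise information. Linear separability is a global property, and it allows every positive to be closer to all of the negatives than to any other positive. Must there be a sparse graph that clusters all separable concepts at once?

In this paper, we show that there is one when the concepts have a margin. We make no assumption on the distribution or dimension of the unit-norm embeddings.

- **Few clusters.** One graph of polynomially sublinear degree splits every margin-$\gamma$ concept into at most $32/\gamma^2$ components. For rare concepts it is a nearest neighbor graph, computed after subtracting label-free cluster centers (Theorem 1 and Corollary 1).
- **One seed and constant degree.** If the pool size is a large enough power of the inverse prevalence, a graph built from random hyperplane hashes gives high expected recall from one seed. Its degree does not depend on the rarity of the concept (Theorem 2).
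- **Limits.** Raw similarity does not suffice, and the margin cannot be dropped. Both theorems tolerate false positives. In that form, the exponent in Theorem 2 is optimal up to a constant, and the best exponent in Theorem 1 lies between $\Omega(\gamma^4)$ and $O(\gamma^2)$ (Theorem 3).

## 2 Related Work

**Active learning** of linear separators needs few labels for homogeneous halfspaces under isotropic log-concave distributions [2]. Rare halfspaces are harder even on Gaussian data, unless the pool is very large [3]. Sharma [4] studied when an unlimited pool can replace membership queries, and Bressan et al. [5] combined margins with seed queries. These learners may query anywhere in the pool. We ask what can be reached through neighbor lists fixed in advance.

**Similarity and margin** were related by Balcan, Blum and Srebro [6], who showed that a large-margin kernel is a good similarity function under a weighting that depends on the concept. Our similarity must serve all concepts and must discard most pairs of examples.

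**Graphs that connect many subsets** can be optimized for an explicitly listed family [7]. Low-crossing spanning trees [8] have constant average degree, but their guarantee allows polynomially many pieces per concept. Random links need degree about $1/p$ at prevalence $p$, and a similar expansion factor is used in filtered vector search [9]. We know of no earlier dimension-free guarantee of boundedly many components with sublinear degree.

**Techniques.** Algorithm 1 adapts the dense-cluster removal of Andoni and Razenshteyn [10]. We also need each center to average many examples, which we enforce with reduced convex hulls [11]. The final count is the usual Johnson-bound calculation. Algorithm 2 combines Charikar's hash [12] with hierarchical random links in the style of Kleinberg [13]. Its analysis uses the square-root potential of Kearns and Mansour [14].

## 3 Problem Statement

### 3.1 Concepts

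The pool $U$ consists of $n$ unit vectors in a Euclidean space of any dimension. Repeated vectors count as different examples. A concept is a nonempty set $S\subseteq U$ of positives. Its size is $m=|S|$ and its prevalence is $m/n$.

For $\gamma\in(0,1]$ and an integer $1\le q\le n$, we call $S$ **$(\gamma,q)$-separable** if there are a unit vector $w$ and a real $b$ such that

$$\langle w,x\rangle\ge b+\gamma\ \text{ for all }x\in S,\qquad |\{x\in U:\langle w,x\rangle>b\}|\le q .$$

When $q=m$, we say that $S$ has **margin $\gamma$**. A larger $q$ allows $q-m$ negatives inside the margin or among the positives.

### 3.2 Active Search

A neighbor graph $G$ on $U$ is built without labels. As in SEALS, the candidate pool consists of the neighbors of the labeled examples. Seeds are independent uniform draws from $S$.

We write $G[S]$ for the subgraph induced by the positives. **Flooding** is the strategy that labels every neighbor of every known positive. It finds exactly the components of $G[S]$ that contain a seed, using at most $\sum_{x\in S}\deg(x)$ labels. Recall is the fraction of $S$ found.

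Throughout, $c$ and $C$ denote positive absolute constants. Subscripts in $O_\gamma(\cdot)$ show what the hidden constant may depend on.

## 4 Neighbor Graphs for Separable Concepts

**Index construction.** For $A\subseteq U$ and $0<\tau\le|A|$, define the reduced convex hull

$$Z(A,\tau)=\Big\{\sum_{y\in A}\lambda_y\,y\ :\ \sum_y\lambda_y=1,\ \ 0\le\lambda_y\le 1/\tau\Big\}.$$

Algorithm 1 maintains a partition of $U$ into cells, each with a depth and a center. The *residual* $r(x)$ is $x$ minus the center of its current cell.

> **Algorithm 1: Re-centering.** Input: $U,\gamma,q$.
>
> 1. Set $\eta=\gamma^2/8$, $J=\lceil1024/\gamma^4\rceil$, $\delta=(4q/(\gamma n))^{1/J}$ and $\tau_j=\delta^jn$.
> 2. Put $U$ in one cell of depth $0$, centered at the mean of $U$.
> 3. While there are an example $x\in U$ and a cell $B$, of depth $j$ and center $z$, for which $A=\{y\in B:\langle r(x),r(y)\rangle>\eta\}$ has at least $2\tau_{j+1}$ members:
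>    - Let $z'$ be the point of $Z(A,\tau_{j+1})$ closest to $z$.
>    - Move $\{y\in A:\langle y-z',z'-z\rangle\ge0\}$ to a new cell of depth $j+1$ and center $z'$.
> 4. Return the residuals.

Each iteration solves one convex quadratic program. The *residual $k$-NN graph* joins $x$ and $y$ when each is among the other's $k$ most similar examples under $\langle r(x),r(y)\rangle$. Ties are broken arbitrarily.

**Theorem 1.** *For every $U,\gamma,q$, Algorithm 1 stops within $nJ$ iterations. Let $G$ be the residual $k$-NN graph with*

$$k=\min\Big\{n-1,\ \big\lceil4(J+1)\,(q/n)^{1/J}\,n\big\rceil\Big\}.$$

*The following hold simultaneously for all $(\gamma,q)$-separable concepts $S$.*

1. *Every set of more than $32/\gamma^2$ positives contains an edge. In particular, $G[S]$ has at most $32/\gamma^2$ components, each of diameter less than $64/\gamma^2$.*
2. *With $s$ seeds, the expected fraction of positives that are neither seeds nor neighbors of seeds is at most $32/(\gamma^2(s+1))$.*
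3. *One seed and its neighbors include at least $\gamma^2m/32$ positives in expectation.*

Part 1 controls the two features studied in [1], fragmentation and path length. Part 2 concerns the initial candidate pool, so it holds for any model and selection strategy.

Intuitively, a center that averages many more than $q$ examples lies well below the positives of every $(\gamma,q)$-separable concept. All positive residuals therefore lean toward $w$, and many pairs of them must be correlated. Algorithm 1 makes correlated pairs scarce in the pool as a whole.

Adding random edges covers concepts of every size.

**Corollary 1.** *For every $U$ and $\gamma$, there is a graph of maximum degree $O_\gamma(n^{1-\gamma^4/2050})$ in which every concept with margin $\gamma$ has at most $32/\gamma^2$ components. For fixed $\gamma$, Algorithm 1 together with independent random edges produces such a graph with probability $1-o(1)$ as $n\to\infty$.*

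**Search from one seed.** Much smaller degrees suffice when the pool contains many positives, even if their prevalence is tiny. Algorithm 2 needs neither $\gamma$ nor $q$.

> **Algorithm 2: Multiscale hashing.** Input: $U$ and an integer $2\le k<n$.
>
> 1. Set $h=\lceil\log_2(n/k)\rceil$ and draw independent standard Gaussian vectors $g_1,\dots,g_h$.
> 2. Sort $U$ lexicographically by the codes $(\operatorname{sign}\langle g_1,x\rangle,\dots,\operatorname{sign}\langle g_h,x\rangle)$.
> 3. The whole list is the block of depth $0$. Cut each block of depth less than $h$ into two consecutive halves, with sizes differing by at most one.
> 4. Join all pairs within each block of depth $h$.
> 5. For $i=1,\dots,h$ and each block of depth $h-i$, join each pair from opposite halves independently with probability $\rho_i=2^{-i}/i^2$.

**Theorem 2.** *In the graph built by Algorithm 2, each example has expected degree at most $2k$. For each fixed $(\gamma,q)$-separable concept of size $m$, flooding from one seed uses at most $2km$ labels in expectation, and*

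$$\mathbb E[\mathrm{recall}]\ \ge\ 1-C\sqrt{\frac{q}{km}}-C\sqrt{\frac{(n/k)^{1-\gamma^2/10}}{m}} .$$

*Expectations are over the graph and the seed.*

At prevalence $p$, expected recall $1-\epsilon$ thus needs only $k=O(q/(\epsilon^2m))$ once $n\ge(C/(\epsilon^2p))^{10/\gamma^2}$. The degree is then set by the precision $m/q$ of a linear classifier, and it no longer depends on the prevalence.

**Computational savings.** Fix $\gamma$ and $\epsilon$, and consider a margin-$\gamma$ concept of known size $m$. If $m\le\sqrt n$, Theorem 1 with $\lceil32/(\gamma^2\epsilon)\rceil$ seeds gives an initial candidate pool of size $O_{\gamma,\epsilon}(n^{1-1/(2J)})$. If $m>\sqrt n$, Theorem 2 applies with $k=\Theta_\epsilon(1+nm^{-1-\gamma^2/10})$. In both cases, once the graph is built, the search reaches expected recall $1-\epsilon$ after examining

$$O_{\gamma,\epsilon}\big(m+n^{1-c\gamma^4}\big)$$

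examples in expectation.

## 5 Lower Bounds

Call a positive *isolated* if it has no positive neighbor. Parts 2–5 below apply to every graph, however it is computed.

**Theorem 3.**

1. *(Raw similarity fails.) For all $1\le m<n$, some pool has a concept of size $m$ and margin $1/4$ with the following property. For every $k<n-m$, no positive is among the $k$ Euclidean nearest neighbors of any other example.*
2. *(Components.) For every $n$ there is a pool on which every graph of average degree at most $\gamma^2n-1$ leaves some margin-$\gamma$ concept with $\lfloor1/\gamma^2\rfloor$ isolated positives.*
3. *(Degree.) Fix $\gamma\le1/100$. There is a sequence of pools, with $q/n\to0$, on which every graph of average degree at most $(q/n)^{600\gamma^2}n$ isolates a $1-o(1)$ fraction of some $(\gamma,q)$-separable concept of size $m\to\infty$.*
4. *(Pool size.) Fix $\gamma\le1/100$. There is a sequence of pools, with $p\to0$ and $n\ge p^{-c/\gamma^2}$, on which every graph of average degree at most $p^{-3/4}$ isolates a $1-o(1)$ fraction of some $(\gamma,q)$-separable concept with $m=\Theta(pn)$ and $q/m\le p^{-1/2}$.*
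5. *(No margin.) For every $t\ge2$ there are arbitrarily large pools in $\mathbb R^6$ on which every graph of average degree below $2n/(t(t+1))^2$ leaves some linearly separable concept with $t$ isolated positives.*

*Parts 3 and 4 also hold for random graphs, with degrees and isolated fractions taken in expectation.*

In part 1, SEALS on the raw embeddings never finds a new positive, whatever its strategy or budget. In part 4, the first error term of Theorem 2 vanishes for $k$ of order $p^{-3/4}$. The exponent $\gamma^2/10$ in the second term is therefore optimal up to a constant.

## 6 Discussion and Conclusion

**A packing bound.** Let $t=\lfloor32/\gamma^2\rfloor+1$, and take any family of $t$-element margin-$\gamma$ concepts in which two concepts share at most one example. By Theorem 1 each contains its own edge, so the family has $O_\gamma(n^{2-c\gamma^4})$ members. Lines in an integer grid violate this bound. This gives a short proof that deciding $v=au+b$ for $N$-bit integers needs $\Omega(\log N)$ bits of randomized communication, a theorem of Göös et al. [15] (Appendix A.5).

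**Limitations.** The constants are large, and the bounds do not predict useful values of $k$ for present datasets. The gap between $\gamma^4$ and $\gamma^2$ in the degree exponent remains open. Parts 3 and 4 of Theorem 3 use $q>m$, so exactly separable concepts may admit sparser graphs.

**Conclusion.** The cluster structure that SEALS relies on need not be assumed separately from a margin. Raw similarity can hide it completely, but a label-free change of the neighbor graph exposes it on every pool.

## References

[1] C. Coleman et al. Similarity search for efficient active learning and search of rare concepts. arXiv:2007.00077, 2020.

[2] M.-F. Balcan and P. Long. Active and passive learning of linear separators under log-concave distributions. COLT, 2013.

[3] I. Diakonikolas, D. Kane and M. Ma. Active learning of general halfspaces: label queries vs membership queries. arXiv:2501.00508.

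[4] D. Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001, 2026.

[5] M. Bressan et al. Active learning of classifiers with label and seed queries. arXiv:2209.03996, 2022.

[6] M.-F. Balcan, A. Blum and N. Srebro. A theory of learning with similarity functions. *Machine Learning*, 2008.

[7] D. Angluin, J. Aspnes and L. Reyzin. Network construction with subgraph connectivity constraints. *J. Combinatorial Optimization*, 2015.

[8] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 1989.

[9] L. Patel, P. Kraft, C. Guestrin and M. Zaharia. ACORN: performant and predicate-agnostic search over vector embeddings and structured data. SIGMOD, 2024.

[10] A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. STOC, 2015.

[11] K. Bennett and E. Bredensteiner. Duality and geometry in SVM classifiers. ICML, 2000.

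[12] M. Charikar. Similarity estimation techniques from rounding algorithms. STOC, 2002.

[13] J. Kleinberg. Small-world phenomena and the dynamics of information. NIPS, 2001.

[14] M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. STOC, 1996.

[15] M. Göös, N. Harms, F. Richter and A. Sofronova. No constant-cost protocol for point–line incidence. Preprint, 2026.

[16] A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.

[17] N. Linial and A. Shraibman. Learning complexity vs communication complexity. *Combinatorics, Probability and Computing*, 2009.

## A Appendix

### A.1 Proof of Theorem 1

We have $(4/\gamma)^{1/J}\le2$. If $4q/\gamma\ge n$, then $\delta\ge1$ and no iteration occurs. In that case $k=n-1$, so $G$ is complete and all claims hold. Assume from now on that $4q/\gamma<n$. Then $\delta<1$ and $\tau_J=4q/\gamma$.

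**Step 1: Bounding the depth.** Initially $\|r(x)\|\le2$ for all $x$. By Lemma 1 below, each iteration moves at least one example. It lowers $\|r(y)\|^2$ by at least $\eta^2/4$ for each moved $y$, and it changes no other residual. Residual norms therefore stay at most $2$, and each example moves at most $16/\eta^2\le J$ times. So there are at most $nJ$ iterations, and all depths are at most $J$.

**Step 2: Correlated pairs are edges.** By Lemma 1, a cell of depth $j$ has at least $\tau_j$ members when it is created. An example enters depth $j$ at most once, so there are at most $n/\tau_j$ such cells.

Fix $x$. At termination, each cell of depth $j$ contains fewer than $2\tau_{j+1}$ examples $y$ with $\langle r(x),r(y)\rangle>\eta$. The total number of such $y$ is less than

$$\sum_{j=0}^J\frac n{\tau_j}\cdot2\tau_{j+1}=2(J+1)\delta n\le4(J+1)(q/n)^{1/J}n .$$

Every such $y\ne x$ is thus among the $k$ examples most similar to $x$. By symmetry, every pair of distinct examples with $\langle r(x),r(y)\rangle>\eta$ is an edge.

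**Step 3: Positive residuals lean toward $w$.** Let $(w,b)$ witness that $S$ is $(\gamma,q)$-separable. Since $q<n$, some example has $\langle w,x\rangle\le b$, so $b\ge-1$.

Every center $z$ is a convex combination of examples with weights at most $1/\tau_J$. The examples above level $b$ have total weight at most $q/\tau_J=\gamma/4$, and each exceeds $b$ by at most $2$. Hence $\langle w,z\rangle\le b+\gamma/2$, and

$$\langle w,r(x)\rangle\ge\gamma/2\qquad\text{for all }x\in S .$$

**Step 4: Bounding independent sets.** Let $x_1,\dots,x_t$ be distinct, pairwise non-adjacent positives. Steps 2 and 3 give

$$\frac{t^2\gamma^2}4\le\Big\|\sum_i r(x_i)\Big\|^2\le4t+\frac{t^2\gamma^2}8 ,$$

so $t\le32/\gamma^2$. One vertex from each component of $G[S]$ forms an independent set. So do alternate vertices of a shortest path in $G[S]$. This proves part 1.

**Step 5: Seeds.** Draw $s+1$ independent uniform positives. Call a draw *uncovered* if it is neither equal nor adjacent to any other draw. The uncovered draws form an independent set, so there are at most $32/\gamma^2$ of them. By exchangeability, the last draw is uncovered with probability at most $32/(\gamma^2(s+1))$. This is part 2.

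By Turán's theorem, a graph on $m$ vertices with average degree $D$ has an independent set of size at least $m/(D+1)$. For $G[S]$ this gives $D+1\ge\gamma^2m/32$, which is part 3. ∎

The next lemma shows that an iteration makes progress for every example that it moves.

**Lemma 1.** *Consider an iteration of Algorithm 1 with $\|r(x)\|\le2$. At least $\tau_{j+1}$ examples move, and each moved $y$ satisfies $\|y-z'\|^2\le\|y-z\|^2-\eta^2/4$.*

*Proof.* Write $\tau=\tau_{j+1}$. Since $z'$ is the projection of $z$ onto the compact convex set $Z(A,\tau)$,

$$\langle v-z',z'-z\rangle\ge0\qquad\text{for all }v\in Z(A,\tau).$$

If fewer than $\tau$ examples moved, more than $\tau$ members of $A$ would stay. Their mean would lie in $Z(A,\tau)$ and violate this inequality.

Since $z'$ is a convex combination of members of $A$, we have $\langle r(x),z'-z\rangle>\eta$. Therefore $\|z'-z\|\ge\eta/2$. For a moved $y$,

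$$\|y-z\|^2=\|y-z'\|^2+2\langle y-z',z'-z\rangle+\|z'-z\|^2\ge\|y-z'\|^2+\eta^2/4 .$$

This proves the lemma. ∎

### A.2 Proof of Corollary 1

For $n$ bounded in terms of $\gamma$, use the complete graph. Otherwise take the graph of Theorem 1 with $q=\lfloor\sqrt n\rfloor$, and add each pair independently with probability $\rho=n^{-1/4}$. With probability $1-o(1)$, the added edges have maximum degree at most $2n^{3/4}$. The degree bound follows because $J\le1025/\gamma^4$. Theorem 1 handles all concepts with $m\le\sqrt n$.

Next we count the concepts with margin $\gamma$. If $S\ne U$, then $|b+\gamma/2|\le1$. The vector $(w,-b-\gamma/2)$ separates the points $(x,1)$ with inner products of absolute value at least $\gamma/2$, and all these vectors have squared norm at most $2$. By the perceptron bound [16], some sum of at most $16/\gamma^2$ vectors $\pm(x,1)$ classifies $U$ correctly. So there are at most $(2n+1)^{16/\gamma^2}+1$ such concepts.

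Fix one with $m>\sqrt n$. For large $n$, the random edges fail to connect it with probability at most

$$\sum_{1\le i\le m/2}m^ie^{-\rho im/2}\le2n\,e^{-n^{1/4}/2}.$$

A union bound shows that all these concepts are connected with probability $1-o(1)$. ∎

### A.3 Proof of Theorem 2

We have $k/2<n/2^h\le k$. A block of depth $j\le h$ has $\lfloor n/2^j\rfloor$ or $\lceil n/2^j\rceil$ members, so its size lies between $n/2^{j+1}$ and $2n/2^j$. Each half of a block of depth $h-i$ has at most $k2^{i-1}$ members. The expected degree is therefore at most $k+\sum_ik/(2i^2)\le2k$, which also gives the label bound.

Fix $S$ with its witness $(w,b)$. Let $F=\{x\in U:\langle w,x\rangle\le b\}$ and $\beta=\gamma^2/20$.

**Step 1: Positives concentrate in few blocks.** We show that, for $0\le j\le h$,

$$\mathbb E\sum_{B\text{ of depth }j}\sqrt{|S\cap B|\,|B|}\ \le\ 3\sqrt{mn}\;2^{-\beta j}+\sqrt{mq}.\tag{1}$$

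Use $\sqrt{|B|}\le\sqrt{|F\cap B|}+\sqrt{|B\setminus F|}$. Since $|U\setminus F|\le q$, the terms with $B\setminus F$ sum to at most $\sqrt{mq}$ by Cauchy–Schwarz.

For the other terms, let $\ell=\lfloor j/2\rfloor$. A *bucket* is a set of all examples with given first $\ell$ code bits. Buckets are intervals of the sorted list, so at most $2^{j/2}$ blocks of depth $j$ meet more than one bucket. These blocks hold at most $2n2^{-j/2}$ examples, and they contribute at most $\sqrt{2mn}\,2^{-j/4}$.

By Cauchy–Schwarz within each bucket, the remaining blocks contribute at most

$$\Phi_\ell=\sum_{\text{buckets }H}\sqrt{|S\cap H|\,|F\cap H|}.$$

Lemma 2 below gives $\mathbb E\,\Phi_\ell\le\sqrt{mn}\,e^{-(j-1)\gamma^2/(8\pi)}\le1.05\sqrt{mn}\,2^{-\beta j}$. Since $1.05+\sqrt2\le3$ and $\beta\le1/4$, this proves (1).

**Step 2: Growing a connected core.** Condition on the codes. We define a possibly empty connected set $K_B\subseteq S\cap B$ for each block, from the deepest blocks upward. At depth $h$, let $K_B=S\cap B$. For a larger block, take the union of the cores of its halves if an edge joins them. Otherwise keep a larger core and discard the other.

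Consider a block $B$ of depth $h-i$. The edges between its halves are independent of their cores. If those cores have sizes $a\le a'$, the expected number of positives discarded at $B$ is

$$a(1-\rho_i)^{aa'}\le a\,e^{-\rho_ia^2}\le\min\{|S\cap B|,\rho_i^{-1/2}\}\le\rho_i^{-1/4}\sqrt{|S\cap B|}.$$

**Step 3: Summing the losses.** For $j=h-i$ we have $2^j\le2(n/k)2^{-i}$. Combining (1) with $|B|\ge n/2^{j+1}$ gives

$$\mathbb E\sum_{B\text{ of depth }h-i}\sqrt{|S\cap B|}\le C\sqrt m\;2^{-(1/2-\beta)i}\Big((n/k)^{1/2-\beta}+\sqrt{q/k}\Big).$$

Multiply by $\rho_i^{-1/4}=\sqrt i\,2^{i/4}$ and sum over $i$. The series is bounded by an absolute constant because $1/2-\beta\ge0.45$. Hence

$$\mathbb E\,|S\setminus K_U|\le C\sqrt m\,\Big((n/k)^{1/2-\beta}+\sqrt{q/k}\Big).$$

The seed lies in $K_U$ with probability $|K_U|/m$, and flooding then finds all of $K_U$. The expected recall is at least $\mathbb E(|K_U|/m)^2\ge1-2\,\mathbb E|S\setminus K_U|/m$, as claimed. ∎

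It remains to show that each hash bit separates $S$ from $F$ a little further. The rate does not depend on the prevalence.

**Lemma 2.** $\mathbb E\,\Phi_\ell\le\sqrt{mn}\,(1-\gamma^2/(4\pi))^\ell$.

*Proof.* Clearly $\Phi_0\le\sqrt{mn}$. Condition on the bits drawn so far. A bucket that misses $S$ or $F$ contributes zero from then on. For any other bucket $H$, let $a$ and $a'$ be the fractions of $S\cap H$ and $F\cap H$ whose next bit is positive. The contribution of $H$ is multiplied by

$$\sqrt{aa'}+\sqrt{(1-a)(1-a')}\le\sqrt{1-(a-a')^2}\le1-\tfrac12(a-a')^2 .$$

For the first inequality, write $a=\cos^2\varphi$ and $a'=\cos^2\varphi'$ with $\varphi,\varphi'\in[0,\pi/2]$. The left side is $\cos(\varphi-\varphi')$, and $|a-a'|\le|\sin(\varphi-\varphi')|$.

Let $\nu$ be the uniform distribution on $S\cap H$ minus the uniform distribution on $F\cap H$. For unit vectors, $\mathbb E[\operatorname{sign}\langle g,x\rangle\operatorname{sign}\langle g,y\rangle]=\frac2\pi\arcsin\langle x,y\rangle$. The power series of $\arcsin$ has nonnegative coefficients, and each power of $\langle x,y\rangle$ is a positive semidefinite kernel. Keeping only the linear term,

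$$4\,\mathbb E(a-a')^2=\frac2\pi\sum_{x,y}\nu_x\nu_y\arcsin\langle x,y\rangle\ge\frac2\pi\Big\|\sum_x\nu_xx\Big\|^2\ge\frac{2\gamma^2}\pi .$$

The last step uses $\langle w,\sum_x\nu_xx\rangle\ge\gamma$. The expected multiplier is thus at most $1-\gamma^2/(4\pi)$. ∎

### A.4 Proof of Theorem 3

**Part 1.** Let $e_0,\dots,e_m$ be orthonormal. Take $n-m$ negative copies of $e_0$ and the positives $(e_0+e_i)/\sqrt2$ for $1\le i\le m$. The choice $w=-e_0$, $b=-1$ gives margin $1/4$. Inner products are $1$ between negatives, $1/\sqrt2$ between a positive and a negative, and $1/2$ between positives. Every neighbor list therefore consists of negatives.

**Part 2.** Take an orthonormal pool. By Turán's theorem, the graph has an independent set $S$ of size $t=\lfloor1/\gamma^2\rfloor$. It has margin $\gamma$, with $w=t^{-1/2}\sum_{x\in S}x$ and $b=0$.

**Parts 3 and 4.** Let $\alpha=4\gamma\le0.04$ and $Q=\{\pm1/\sqrt d\}^d$, and let $d\to\infty$. Draw the pool as $n$ independent uniform points of $Q$. For $w\in Q$, set $S_w=\{x\in U:\langle w,x\rangle\ge\alpha\}$. Let $p$ be the probability that $\langle w,x\rangle\ge\alpha$ for uniform $x\in Q$.

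The large-deviation rate for a mean of independent signs is $\alpha^2/2+\alpha^4/12+\cdots$. So, for large $d$,

$$e^{-d(\alpha^2/2+\alpha^4)}\le p\le e^{-d\alpha^2/2}.\tag{2}$$

In particular $p\ge e^{-0.502d\alpha^2}$. We take $n=\lceil e^{d\alpha^4}/p\rceil$ for part 3 and $n=\lfloor e^{d/405}\rfloor$ for part 4. In both cases $np\ge e^{d\alpha^4}$ and $n\le e^{d/405}$ for large $d$.

Put $q=\lfloor2ne^{-9d\alpha^2/32}\rfloor$. With positive probability, the pool has the following three properties.

- **(a)** Every $S_w$ has size in $[np/2,2np]$ and is $(\gamma,q)$-separable with $b=3\alpha/4$. By Hoeffding's inequality, a point exceeds this $b$ with probability at most $e^{-9d\alpha^2/32}$. Chernoff bounds then give total failure probability $2^de^{-\Omega(np)}=o(1)$.
- **(b)** Distinct examples satisfy $\langle x,y\rangle\le1/9$. The failure probability is at most $n^2e^{-d/162}=o(1)$.
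- **(c)** $\sum_{x\ne y}e^{2d\alpha^2\langle x,y\rangle}\le2n^2e^{2d\alpha^4}$. Each term has mean $\cosh(2\alpha^2)^d\le e^{2d\alpha^4}$, so this holds with probability at least $1/2$.

Fix such a pool and a graph of average degree at most $k$. Draw $w$ uniformly from $Q$. Hoeffding's inequality for the event $\langle w,x+y\rangle\ge2\alpha$ gives

$$\Pr(x,y\in S_w)\le e^{-d\alpha^2/(1+\langle x,y\rangle)}\le e^{-d\alpha^2(1-\langle x,y\rangle)}.$$

(If $y=-x$, the probability is zero.) By (a), the expected fraction of positives that are not isolated is at most

$$f=\frac{2e^{-d\alpha^2}}{np}\sum_{x\sim y}e^{d\alpha^2\langle x,y\rangle},$$

where the sum runs over at most $nk$ ordered adjacent pairs.

For part 3, Cauchy–Schwarz with (c) and (2) gives

$$f\le2\sqrt2\;np\;e^{3d\alpha^4}\sqrt{k/n}.$$

For large $d$ we have $q/n\le e^{-d\alpha^2/4}$, so the assumed degree satisfies $k/n\le e^{-9d\alpha^4}$. Also $np\le2e^{d\alpha^4}$. Hence $f=O(e^{-d\alpha^4/2})$.

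For part 4, property (b) gives

$$f\le2p^{-7/4}e^{-8d\alpha^2/9}=o(1),$$

because $\frac74\cdot0.502<\frac89$. For large $d$, we also have $q/m\le4e^{-9d\alpha^2/32}/p\le p^{-1/2}$ and $n\ge p^{-1/(3300\gamma^2)}$.

In each case, some $w$ has a non-isolated fraction of at most $f$. Both estimates of $f$ are concave in the average degree, so they extend to random graphs.

**Part 5.** Take the $n=t(t+1)L$ integer points $(u,v)\in[t]\times[(t+1)L]$. Embed each as $(1,u,v,u^2,uv,v^2)$, scaled to unit length. For $a,b\in[L]$, the line $v=au+b$ contains exactly $t$ of the points. It is cut out by $(v-au-b)^2-\frac12<0$, which is a homogeneous linear inequality in the embedding.

Each edge lies in at most one of these $L^2$ lines. The degree assumption allows fewer than $L^2$ edges, so some line contains none. ∎

### A.5 Point–Line Incidence

One player holds $N$-bit integers $(u,v)$ and the other holds $(a,b)$. Suppose a public-coin protocol decides $v=au+b$ with $T$ bits and error at most $1/3$. We use the standard passage from protocols to margins (see [17]).

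The acceptance probability is an average of sums of at most $2^T$ rectangle indicators. It is therefore an inner product of vectors of norm at most $2^{T/2}$. Rescale these vectors and pad them to unit length, using different extra coordinates for points and lines. Every line becomes a concept with margin $\gamma=2^{-T}/3$.

Let $t=\lfloor32/\gamma^2\rfloor+1$ and $L=\lfloor2^{N/2}\rfloor$. If $t+1\ge L$, then $T=\Omega(N)$. Otherwise the grid from part 5 has $N$-bit coordinates. Apply Theorem 1 with $q=t$ to the vectors of its points. Each of the $L^2$ lines contains its own edge, so

$$L^2\le nk\le5(J+1)\,n^2L^{-1/J},\qquad n=t(t+1)L .$$

Thus $L^{1/J}\le5(J+1)t^2(t+1)^2$. This gives $N=O(\gamma^{-4}\log(1/\gamma))$, and so $T=\Omega(\log N)$. ∎
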